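# On the optimal evaluation complexity of infeasibility control for equality constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Methods with infeasibility control, such as the trust region algorithm of Zhu (J. Appl. Math. Comput. 50:275–298, 2016), replace penalty functions and filters by an upper bound on the constraint violation. Their convergence theory does not say what such a bound costs. We determine this cost when the bound applies to every evaluation point. The task is to go from a feasible point to a scaled $\epsilon$-KT point without evaluating the problem where the violation exceeds $\delta$. We assume a known Lipschitz constant for the highest derivative used and an objective bounded below near the feasible set, but no constraint qualification. The worst case is taken over all dimensions. With exact derivatives up to order $p$, the optimal number of evaluations is $\Theta(\epsilon^{-(p+1)/p}+\epsilon^{-1}\delta^{-1/(p+1)})$, even for randomized methods. With unbiased first order information and known variance bounds, we find the optimal number up to one logarithmic factor, for all noise levels in the objective gradient, the constraint values and the Jacobian. It is of order $\epsilon^{-4}+\epsilon^{-1}\delta^{-2}$ when all three variance bounds equal one.

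## 1 Introduction

We study the cost of solving the equality constrained problem

$$\begin{cases}\min\ f(x)\\ \text{s.t. } c(x)=0,\end{cases}\tag{1}$$

with smooth $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, by methods that must stay close to feasibility. Throughout, $g=\nabla f$, $A$ is the Jacobian of $c$, and $\|\cdot\|$ is the Euclidean or the induced operator norm.

Trial steps for (1) are traditionally judged by a penalty function or a filter [1]. A third family of methods prescribes an upper bound on the violation and reduces the objective under that bound. Bielschowsky and Gomes [2] confine the iterates to trust cylinders, and Gould and Toint [3] to a trust funnel. Zhu and Pu [4] take the bound from a control set of earlier violations. Zhu [5] proves global convergence of this mechanism with Byrd–Omojokun steps [6] in a single trust region.

Our starting point is a question that [5] and its predecessors leave open: how tight can the control be? A loose bound is of little use when the model is meaningful only near the feasible set, or when an evaluation is a physical experiment. A tight bound shortens the steps, and the convergence theory does not tell how much of the slowdown is unavoidable.

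Complexity theory has answered neighbouring questions. Without constraints, an $\epsilon$-stationary point costs $\Theta(\epsilon^{-(p+1)/p})$ evaluations with exact derivatives of order $p$ [7], and $\Theta(\epsilon^{-4})$ with noisy gradients [8]. Riemannian methods [9] have feasible iterates but take a retraction onto the feasible set as given. Recent bounds for (1) with exact [10, 11] and noisy [12] data impose the feasibility tolerance only on the output.

Two lines of work are closer to ours. The target following methods of Cartis, Gould and Toint [13] keep the violation of accepted iterates below $\delta$, and their bound contains the product $\delta^{-1/p}\epsilon^{-(p+1)/p}$. For noisy inequality constraints, Usmanova et al. [14] keep all evaluation points feasible with $\tilde O(\epsilon^{-7})$ samples, which Usmanova and Levy [15] reduce to $\tilde O(\epsilon^{-6})$ for a single constraint. We know of no lower bound that accounts for such a restriction in (1).

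The contribution of this paper is a pair of matching upper and lower bounds. We call $x$ **$\epsilon$-critical** if

$$\|g(x)+A(x)^T\lambda\|\le\epsilon(1+\|\lambda\|)\quad\text{for some }\lambda\in\mathbb R^m.\tag{2}$$

Up to the choice of norm, this is the stationarity test of [5, 13]. If $g$ is bounded and the singular values of $A$ are bounded away from zero, then $\lambda$ is bounded for small $\epsilon$, and (2) is the usual KT test. A run is **$\delta$-controlled** if $\|c(x)\|\le\delta$ at every evaluation point and at the returned point. We restrict evaluation points because an arbitrary method could meet a restriction on iterates by accepting nothing until the end.

Let $N(\epsilon,\delta)$ be the least $N$ for which some randomized method has the following property. On every admissible problem, of any dimension, with probability at least $9/10$ its run is $\delta$-controlled and returns an $\epsilon$-critical point within $N$ evaluations. Admissible problems have a feasible start, a $1$-Lipschitz $p$th derivative, and an objective that can fall by at most one near the feasible set (A1 and A2 in Sect. 3). For exact derivatives up to order $p$ and small $\epsilon,\delta$, we prove

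$$N(\epsilon,\delta)=\Theta\big(\epsilon^{-(p+1)/p}+\epsilon^{-1}\delta^{-1/(p+1)}\big).\tag{3}$$

Now let $p=1$, and let $g,c,A$ be observed without bias and with variances at most $\sigma_g^2,\sigma_c^2,\sigma_A^2$. Put

$$T=1+\frac{\sigma_c^2}{\delta^2},\qquad D(w)=\frac{\sigma_A^2w^2}{\delta^2}+\Big(\frac{w^2}{\delta}\Big)^{2/3},\qquad \Pi=\max_{\sqrt\delta\le w\le1/\epsilon}\frac{\min\{T,D(w)\}}{w}.\tag{4}$$

We prove that, up to a factor $O(\log(1/(\epsilon\delta)))$, $N(\epsilon,\delta)$ equals

$$\Phi=\frac1{\epsilon^2}+\frac{\sigma_g^2+\sigma_A^2}{\epsilon^4}+\frac{\Pi}{\epsilon}.\tag{5}$$

Here $T$ is the cost of measuring $c$ to accuracy $\delta$, and $D(w)$ is the cost of carrying a known value of $c$ over a distance $w$ by integrating the Jacobian. Thus $\Pi$ is the cost per unit distance at the least favourable scale, and $1/\epsilon$ is the distance to be covered. Table 1 lists four cases.

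**Table 1** The order of $\Phi$ when each noise level is 0 or 1

| Noisy data | $\Phi$ | Control leaves the order unchanged iff |
|---|---|---|
| none | $\epsilon^{-2}+\epsilon^{-1}\delta^{-1/2}$ | $\delta\gtrsim\epsilon^2$ |
| $g$ | $\epsilon^{-4}+\epsilon^{-1}\delta^{-1/2}$ | $\delta\gtrsim\epsilon^6$ |
| $c$ | $\epsilon^{-2}+\epsilon^{-4/3}\delta^{-2/3}$ | $\delta\gtrsim\epsilon$ |
| $g,c,A$ | $\epsilon^{-4}+\epsilon^{-1}\delta^{-2}$ | $\delta\gtrsim\epsilon^{3/2}$ |

The cost of control is therefore added to the unconstrained complexity and does not multiply it. For fixed positive noise levels, $\Pi\sim\sigma_c\sigma_A/\delta^2$ as $\epsilon,\delta\to0$. The terms $\delta^{-1/(p+1)}$ and $\delta^{-2}$ are not confined to specially built examples: Theorem 3 charges them per unit distance on each problem that satisfies the assumptions with some margin, for exact and Gaussian data respectively.

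Several of our tools are classical. The steps combine target following [13] with secant continuation [16]. The constraint estimator adapts the recursive gradient estimator of [17], with stratified sampling [18] and the median device of [19]. One lower bound uses Bakhvalov's random sign argument for quadrature [20].

Section 2 describes the algorithm and Sect. 3 proves the upper bounds. Section 4 contains the lower bounds and the main theorem. Section 5 treats shrinking bounds, Byrd–Omojokun steps and inequality constraints.

## 2 The algorithm

### 2.1 Step computation

Let $F=(f,c)$, let $J$ be its Jacobian, and write $\varsigma(J)=\min\{\|J^Tv\|:\|v\|=1\}$. For $\epsilon,\delta\in(0,1/2]$ we fix

$$\gamma=\frac1{50},\quad a=\frac{\epsilon^2}{1600},\quad b=\frac\delta2,\quad r=\min\{\epsilon,\sqrt\delta\},\quad \bar k=\Big\lceil\frac{10^4}{\epsilon r}\Big\rceil.\tag{6}$$

The iterates $x_k$ are grouped into stages. A stage aims to lower $f$ by $a$ while keeping $\|c\|\le b$. Denote its points by $y_0,y_1,\dots$. It uses one estimate $\hat J$ of $J(y_0)$, the pseudo-inverse $R=\hat J^\dagger$, and estimates $z_j$ of $c(y_j)$.

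The first step is a damped Newton step for $F$:

$$\tau_1=\min\{a,b\},\qquad y_1=y_0-R\big(\tau_1,\ \tau_1z_0/b\big).\tag{7}$$

The stage continues while $t_j:=\tau_1+\dots+\tau_j<a$. Later steps extrapolate the corrected points $\bar y_j=y_j-R(0,z_j)$:

$$\tau_{j+1}=\min\{2\tau_j,\sqrt{ab}\},\qquad y_{j+1}=\bar y_j+\frac{\tau_{j+1}}{\tau_j}(\bar y_j-\bar y_{j-1}).\tag{8}$$

The damping prevents errors in $z_0$ from causing long steps when $\delta$ is large. The extrapolation permits steps of length comparable to $\sqrt\delta$ when $\delta$ is small, although $\hat J$ is only accurate to order $\epsilon$.

### 2.2 Estimation of the infeasibility

One oracle call at $x$ returns estimates $\tilde g(x),\tilde c(x),\tilde A(x)$. Given a failure probability $\beta\in(0,1/2]$, let $l=\lceil\log_2(3\bar k/\beta)\rceil$ and $C_0=6\cdot10^6$. A **$\rho$-centre** of $l$ vectors is one of them that has more than half of them within distance $2\rho$. If there is none, any of them is taken.

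The matrix $\hat J$ is an $(\epsilon/600)$-centre, in the Frobenius norm, of $l$ independent sample means. Each mean uses $\lceil C_0(1+(\sigma_g^2+\sigma_A^2)/\epsilon^2)\rceil$ calls.

Measuring $c$ afresh at every iterate can be too expensive, so we do it every $Q$ steps, where

$$Q=\begin{cases}1&\text{if }T\le D(\sqrt\delta),\\ \lceil w_*/r\rceil&\text{if }T=D(w_*)\text{ with }\sqrt\delta<w_*\le1/\epsilon,\\ \bar k+1&\text{if }T>D(1/\epsilon).\end{cases}\tag{9}$$

We maintain $l$ estimates $\hat c^{\,i}_k$ of $c(x_k)$, starting from $\hat c^{\,i}_0=0$. If $Q$ divides $k+1$, then $\hat c^{\,i}_{k+1}$ is the mean of $\lceil C_0T\rceil$ samples of $c(x_{k+1})$. Otherwise, with $s_k=x_{k+1}-x_k$ and $B=\lceil C_0D(Qr)/Q\rceil$,

$$\hat c^{\,i}_{k+1}=\hat c^{\,i}_k+\frac1B\sum_{q=1}^B\tilde A\Big(x_k+\frac{q-U_q}{B}s_k\Big)s_k,\tag{10}$$

where the $U_q$ are independent and uniform on $[0,1]$. Each pair $(i,k)$ uses fresh random numbers and fresh calls. The working estimate $\hat c_k$ is a $(\delta/300)$-centre of $\hat c^{\,1}_k,\dots,\hat c^{\,l}_k$.

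### 2.3 The algorithm

**Algorithm 1** Infeasibility control at every evaluation point

> **Initialization:** Given $x_0,\epsilon,\delta,\beta$ and the noise levels, set $k=0$ and $\hat c_0=0$.
>
> **Step 1:** Compute $\hat J$ at $x_k$. Return $x_k$ if $\varsigma(\hat J)\le\epsilon/2$.
>
> **Step 2:** Open a stage with $R=\hat J^\dagger$, $y_0=x_k$, $z_0=\hat c_k$ and $j=0$.
>
> **Step 3:** Compute $\tau_{j+1}$ and $y_{j+1}$ from (7) if $j=0$, and from (8) otherwise. Abort if $\|y_{j+1}-y_j\|>r$.
>
> **Step 4:** Set $x_{k+1}=y_{j+1}$, compute $z_{j+1}=\hat c_{k+1}$, and increase $j$ and $k$ by one.
>
> **Step 5:** If $t_j<a$, go to Step 3. Otherwise the stage is complete.
>
> **Step 6:** Abort if more than $2/a$ stages are complete. Otherwise go to Step 1.

*Remark 1* With exact data we take $\hat J=J(x_k)$ and $\hat c_k=c(x_k)$. The algorithm is then deterministic, and it needs one Jacobian and one factorization per stage. We have not optimized the constants.

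## 3 Global convergence and complexity

The analysis rests on the following conditions.

**Assumptions**

A1. $F$ is $p$ times differentiable and its $p$th derivative is $1$-Lipschitz.

A2. $c(x_0)=0$, and $f(x)\ge f(x_0)-1$ whenever $\|c(x)\|\le1/2$.

A3. The oracle uses independent randomness in each call, its answers are unbiased, and
$$\mathbb E\|\tilde g-g\|^2\le\sigma_g^2,\qquad\mathbb E\|\tilde c-c\|^2\le\sigma_c^2,\qquad\mathbb E\|\tilde A-A\|_F^2\le\sigma_A^2.$$

*Remark 2* The Lipschitz constant and the objective gap have been normalized by rescaling $x$ and $F$. Unlike [5], we impose no rank condition on $A$. On the other hand, we need a feasible start and known constants.

Up to and including Theorem 1, A1–A3 hold with $p=1$.

**Lemma 1** *If $\varsigma(J(x))<\epsilon$, then $x$ is $\epsilon$-critical.*

*Proof* There is a unit vector $v=(v_0,\bar v)$ with $\|J^Tv\|<\epsilon$, and after a small perturbation $v_0\ne0$. For $\lambda=\bar v/v_0$ we get $\|g+A^T\lambda\|<\epsilon/|v_0|=\epsilon\sqrt{1+\|\lambda\|^2}$. □

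**Lemma 2** *Algorithm 1 takes at most $\bar k$ steps.*

*Proof* A stage has one step if $a\le b$. Otherwise it has at most $1+\log_2\sqrt{a/b}$ steps with $\tau_j<\sqrt{ab}$ and at most $1+\sqrt{a/b}$ further steps. So there are at most $3/a$ stages of at most $2+2\sqrt{a/b}$ steps each, and $6/a+6/\sqrt{ab}\le\bar k$. □

**Lemma 3** *Suppose that a stage opens with $\|c(y_0)\|\le b$ and that its estimates satisfy*

$$\|\hat J-J(y_0)\|\le\epsilon/200,\qquad\|z_j-c(y_j)\|\le\gamma b.\tag{11}$$

*Then Step 3 does not abort, $\|c(y_j)\|\le b$ for all $j$, and $\|c\|\le\delta$ on each segment $[y_j,y_{j+1}]$. At the last point of the stage, $f\le f(y_0)-a/2$.*

*Proof* Since the test in Step 1 failed, $\hat JR=I$ and $\|R\|\le2/\epsilon$. Let $X(v)=y_0+Rv$. If $\|v\|\le4a$, then $\|X(v)-y_0\|\le\epsilon/200$, so $\|J(X(v))-\hat J\|\le\epsilon/100$ and $\|J(X(v))R-I\|\le\gamma$. Hence

$$\|F(X(v))-F(X(v'))-(v-v')\|\le\gamma\|v-v'\|\quad\text{if }\|v\|,\|v'\|\le4a.\tag{12}$$

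Put $\theta=\tau_1/b\le1$. As $\|z_0\|\le1.02b$, we have $y_1=X(v)$ with $v=-(\tau_1,\theta z_0)$ and $\|v\|\le1.5\tau_1$. Therefore $\|y_1-y_0\|\le3\tau_1/\epsilon$, and (11) and (12) give

$$\|c(y_1)\|\le(1-\theta)b+\theta\gamma b+1.5\gamma\theta b\le b.$$

If $a\le b$, the stage ends here.

Let $b<a$. Then $\theta=1$, $b\le\tau_j\le\sqrt{ab}$ and $t_j\le2a$. With $t_0=0$, we show by induction that

$$\|c(y_j)\|\le b,\qquad y_j=X(-t_j,\xi_j)\ \text{ with }\ \|\xi_j\|\le1.02b+t_j/7.\tag{13}$$

This holds for $j=0,1$ with $\xi_0=0$ and $\xi_1=-z_0$. Assume it up to $j\ge1$, and let $i\le j$. Then $\|z_i\|\le1.02b$ and $\bar y_i=X(-t_i,\zeta_i)$ with $\zeta_i=\xi_i-z_i$. Both $\xi_i$ and $\zeta_i$ have norm at most $2.4a$, so (12) applies to all these points. It yields

$$\|c(\bar y_i)\|\le\|c(y_i)-z_i\|+\gamma\|z_i\|\le3\gamma b.$$

Applied to $\bar y_{i-1}$ and $\bar y_i$, it also yields

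$$\|\zeta_i-\zeta_{i-1}\|\le6\gamma b+\gamma(\tau_i+\|\zeta_i-\zeta_{i-1}\|),$$

whence $\|\zeta_i-\zeta_{i-1}\|\le\tau_i/7$.

Let $\omega=\tau_{j+1}/\tau_j\in[1,2]$. By (8), $y_{j+1}=X(-t_{j+1},\xi_{j+1})$ with $\xi_{j+1}=\zeta_j+\omega(\zeta_j-\zeta_{j-1})$. Thus $\|\xi_{j+1}\|\le\|z_0\|+t_{j+1}/7$. The secant $d=\bar y_j-\bar y_{j-1}$ satisfies $\|d\|\le3\tau_j/\epsilon$, so $3\|d\|^2\le27ab/\epsilon^2\le\gamma b$. Taylor expansion about $\bar y_j$ gives

$$\|c(y_{j+1})-(1+\omega)c(\bar y_j)+\omega c(\bar y_{j-1})\|\le\tfrac12(\omega^2+\omega)\|d\|^2\le\gamma b.$$

Hence $\|c(y_{j+1})\|\le16\gamma b\le b$, which proves (13). Moreover,

$$\|y_{j+1}-y_j\|\le\|R(0,z_j)\|+\omega\|d\|\le6\tau_{j+1}/\epsilon.$$

These bounds on $y_{j+1}$ use only $z_0,\dots,z_j$.

In both cases every step has length at most $6\min\{a,\sqrt{ab}\}/\epsilon\le r$, so Step 3 does not abort. Linear interpolation gives $\|c\|\le b+r^2/8\le\delta$ on each segment. The last point is $X(v)$, where $\|v\|\le4a$ and the first component of $v$ is at most $-a$. By (12), $f$ has decreased by at least $a-4\gamma a\ge a/2$. □

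The $l$ estimates of $c(x_k)$ are dependent, because they steer a common path. We therefore need a version of the median device that does not assume independence.

**Lemma 4** *Let $l$ random vectors estimate a random target with errors $e^1,\dots,e^l$. Suppose that $\mathbb E\prod_{i\in I}\|e^i\|^2\le(\rho/4)^{2|I|}$ for every $I\subset\{1,\dots,l\}$. Then, with probability at least $1-2^{-l}$, any $\rho$-centre is within $3\rho$ of the target.*

*Proof* Fix $I$ with $|I|=\lceil l/2\rceil$. By Markov's inequality, all errors in $I$ exceed $\rho$ with probability at most $16^{-|I|}\le4^{-l}$. There are at most $2^l$ such sets. So, with probability at least $1-2^{-l}$, more than half of the estimates are within $\rho$ of the target. Each of these qualifies as a centre, and every centre is within $2\rho$ of one of them. □

**Lemma 5** *With probability at least $1-\beta$, all estimates computed by Algorithm 1 satisfy (11).*

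*Proof* Given the past, the sample means that define $\hat J$ are independent, with mean square error at most $\epsilon^2/C_0\le(\epsilon/2400)^2$. So Lemma 4 applies with $\rho=\epsilon/600$.

For the constraint values, extend the run by zero steps up to $k=\bar k$, and let $e^i_k=\hat c^{\,i}_k-c(x_k)$. Say that $V$ *bounds step $k$* if $\mathbb E\prod_{i\in I}\|e^i_k\|^2\le V^{|I|}$ for all $I$. If $Q$ divides $k$, then $\delta^2/C_0$ bounds step $k$, by conditional independence.

Consider an update (10) and condition on the past, which determines $s_k$. Step 3 ensures $\|s_k\|\le r$. The added term has mean

$$\int_0^1A(x_k+us_k)s_k\,du=c(x_{k+1})-c(x_k).$$

Its $B$ summands are independent, and before division by $B$ each has variance at most $\sigma_A^2r^2+r^4/B^2$. Thus the increments $e^i_{k+1}-e^i_k$ are conditionally independent and centred, with second moment at most $V_1=\sigma_A^2r^2/B+r^4/B^3$. It follows that

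$$\mathbb E\prod_{i\in I}\|e^i_{k+1}\|^2\le\mathbb E\prod_{i\in I}(\|e^i_k\|^2+V_1).$$

Expanding the product shows that $V+V_1$ bounds step $k+1$ whenever $V$ bounds step $k$.

With $w=Qr$ we have $QB\ge C_0D(w)$, and so

$$QV_1=\frac{\sigma_A^2w^2}{QB}+\frac{w^4}{(QB)^3}\le\frac{2\delta^2}{C_0}.$$

Hence $3\delta^2/C_0\le(\delta/1200)^2$ bounds every step. Lemma 4 applies with $\rho=\delta/300$, for which $3\rho=\gamma b$. A union bound over at most $3\bar k$ estimates finishes the proof. □

**Theorem 1** *Let A1–A3 hold with $p=1$, and let $\epsilon,\delta,\beta\in(0,1/2]$. Algorithm 1 makes $O(\Phi\log(1/(\epsilon\delta\beta)))$ calls, with an absolute implied constant. With probability at least $1-\beta$, its run is $\delta$-controlled and returns an $\epsilon$-critical point.*

*Proof* On the event of Lemma 5, Lemma 3 applies to each stage in turn. All calls are made at $x_0$ or on the segments $[x_k,x_{k+1}]$, so the run is $\delta$-controlled. By A2, at most $2/a$ stages are completed. Hence the run ends in Step 1, at a point with $\varsigma(J)\le\epsilon/2+\epsilon/200$, and Lemma 1 applies.

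It remains to show that each of the $l$ copies uses $O(\Phi)$ calls. The estimates of $J$ use $O(\epsilon^{-2}+(\sigma_g^2+\sigma_A^2)\epsilon^{-4})$ calls. Since $\Pi\ge\delta^{-1/2}$, we have $\bar k=O(\Phi)$. For the estimates of $c$ we go through the cases in (9).

In the first case the cost is $O(T/(\epsilon r))$. If $r=\sqrt\delta$, then $T/r\le\Pi$. If $r=\epsilon$, then $T\le D(\sqrt\delta)\le1+\sigma_A^2/\epsilon^2$. Either way the cost is $O(\Phi)$.

In the second case $w_*\le Qr\le2w_*$, so $D(Qr)\le4T$. The cost is $O(\bar k+\bar kT/Q)=O(\bar k+T/(\epsilon w_*))$, and $T/w_*\le\Pi$.

In the third case $c$ is never measured and $Qr=O(1/\epsilon)$. The cost is $O(\bar k+D(1/\epsilon))$, and $D(1/\epsilon)\le\Pi/\epsilon$. □

With exact derivatives of higher order we use a different step, and we let the bound vary with the iteration. Only evaluations are counted, so the work of solving the polynomial subproblem is not included.

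**Theorem 2** *Let A1 and A2 hold, and let a call return $F$ and its derivatives up to order $p$. Let $\epsilon,\delta_1,\delta_2,\ldots\in(0,1/2]$ with $\delta_{k+1}\ge\delta_k/2$, and put*

$$r_k=\min\{(\epsilon/8)^{1/p},\ (\delta_k/3)^{1/(p+1)}\}.$$

*There is a deterministic method that makes one call per iterate and no others, keeps $\|c(x_k)\|\le\delta_k$, and returns an $\epsilon$-critical iterate within $N$ steps whenever $r_1+\dots+r_N>3/\epsilon$.*

*Proof* Let $q=(q^f,q^c)$ be the Taylor polynomial of degree $p$ of $F$ at $x_{k-1}$. By A1,

$$\|F(x_{k-1}+s)-q(s)\|\le\|s\|^{p+1},\qquad\|J(x_{k-1}+s)-q'(s)\|\le\|s\|^p.$$

The method sets $x_k=x_{k-1}+s$, where $s$ solves

$$\begin{cases}\min\ q^f(s)+\frac\epsilon2\|s\|\\ \text{s.t. }\|q^c(s)\|\le2r_k^p(r_k-\|s\|),\end{cases}\tag{14}$$

and it returns $x_k$ if $\|s\|<r_k$.

Assume inductively that $\|c(x_{k-1})\|\le2r_k^{p+1}$. Then the compact feasible set of (14) contains $0$, and $\|c(x_k)\|\le3r_k^{p+1}\le\delta_k$. If $\|s\|=r_k$, then $q^c(s)=0$, so $\|c(x_k)\|\le r_k^{p+1}\le2r_{k+1}^{p+1}$ and the induction continues. In this case

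$$f(x_k)\le f(x_{k-1})-\tfrac12\epsilon r_k+r_k^{p+1}\le f(x_{k-1})-\tfrac38\epsilon r_k.$$

By A2 this cannot happen for all $k\le N$.

Suppose that $\|s\|<r_k$. If the constraint in (14) is active, then $q^c(s)\neq0$. The Fritz John rule for Lipschitz problems [21, Theorem 6.1.1] gives weights $\mu_0,\mu_1\ge0$ of sum one and a unit vector $u$ such that $v=(\mu_0,\mu_1u)$ satisfies

$$\|q'(s)^Tv\|\le\mu_0\epsilon/2+2\mu_1r_k^p\le\epsilon/2.$$

Here $u=q^c(s)/\|q^c(s)\|$ in the active case, and $\mu_1=0$ otherwise. Since $1/\sqrt2\le\|v\|\le1$, we get $\varsigma(J(x_k))\le\sqrt2(\epsilon/2+\epsilon/8)<\epsilon$, and Lemma 1 applies. □

## 4 Lower bounds

Fix a nondecreasing $C^\infty$ function $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. A method *proposes* a point when it calls the oracle there or returns it.

We consider two oracles. The *exact oracle* is that of Theorem 2. The *Gaussian oracle*, for $p=1$, returns $g$ exactly and adds independent centred normal errors, of standard deviations $s_c$ and $s_A$, to each entry of $c$ and $A$.

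Our first bound holds problem by problem. A controlled method must inspect every spherical shell that it crosses, because $c$ might rise by $3\delta$ inside it.

**Theorem 3** *There are $\kappa_p,c_0>0$ with the following property. Let $\delta\le1/6$ and fix one of the two oracles. Consider a method whose run is $\delta$-controlled with probability at least $9/10$ on every problem satisfying A1 and A2.*

*Take any problem with $c(x_0)=0$ whose $p$th derivative is $\frac12$-Lipschitz and for which $f\ge f(x_0)-1$ on $\{\|c\|\le1\}$. Suppose that, with probability at least $9/10$, the run on this problem is $\delta$-controlled and returns within $N$ calls a point at distance at least $\Lambda$ from $x_0$. Then*

$$N\ge\frac{\Lambda}{3w}(\nu+1)\qquad\text{whenever }\ \kappa_p\delta^{1/(p+1)}\le w\le\Lambda/4,$$

*where $\nu=0$ for the exact oracle and $\nu=\lfloor c_0\min\{s_c^2,s_A^2w^2\}/\delta^2\rfloor$ for the Gaussian oracle.*

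*Proof* For $1\le j\le\lfloor\Lambda/w\rfloor-1$, let $\Sigma_j=\{jw<\|x-x_0\|<(j+1)w\}$ and

$$c^{[j]}(x)=c(x)+3\delta\,S\big(\|x-x_0\|/w-j\big)\,e_1.$$

The $i$th derivative of the added term has norm $O(\delta w^{-i})$, uniformly in $j$ and $n$. So $(f,c^{[j]})$ satisfies A1 if $\kappa_p$ is large. It satisfies A2 because $3\delta\le1/2$.

Let $E_j$ be the event that all of the following hold:

- after at most $N$ calls, the method proposes a point with $\|x-x_0\|\ge(j+1)w$;
- the first such point satisfies $\|c(x)\|\le\delta$;
- at most $\nu$ earlier calls lie in $\Sigma_j$.

At that first point $\|c^{[j]}(x)\|\ge2\delta$. Hence $E_j$ has probability at most $1/10$ when the method is run on $(f,c^{[j]})$.

Stop the run at the first such proposal, or just before call number $\nu+1$ in $\Sigma_j$ or call number $N+1$ overall. The stopped record determines $E_j$. Until then, the answers for the two problems differ in law only in $\Sigma_j$. If $\nu=0$, the two records therefore have the same law. Otherwise each call in $\Sigma_j$ contributes $O(\delta^2/\min\{s_c^2,s_A^2w^2\})$ to their Kullback–Leibler divergence, and the total is at most $1/50$ if $c_0$ is small. By Pinsker's inequality, $E_j$ has probability at most $1/5$ on $(f,c)$.

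Thus, with probability at least $7/10$, the run on $(f,c)$ ends within $N$ calls and makes at least $\nu+1$ of them in $\Sigma_j$. The shells are disjoint, and there are at least $\Lambda/(2w)$ of them. Taking expectations gives $N\ge\frac7{10}(\nu+1)\Lambda/(2w)$. □

To force a long journey, let $\Lambda=1/(8\epsilon)$ and consider the following problem in $x=(\xi,\eta)\in\mathbb R^2$, with $x_0=0$:

$$f(x)=-4\epsilon\int_0^\xi\big(1-S(u-\Lambda)\big)\,du,\qquad c(x)=\eta-\phi(\xi).\tag{15}$$

Here $\phi(0)=0$ and $|\phi'|\le1$. For small $\epsilon$, $f\ge-1$ and the $p$th derivative of $f$ is $\frac12$-Lipschitz.

Every $\epsilon$-critical point of (15) has $\xi>\Lambda$. Indeed, the $\eta$-component of (2) gives $|\lambda|\le2\epsilon$. For $\xi\le\Lambda$, the $\xi$-component then has modulus at least $2\epsilon>\epsilon(1+|\lambda|)$.

The next lemma accounts for the second term of $D(w)$, which is present even when the Jacobian is exact.

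**Lemma 6** *Consider the class A1–A3 with $p=1$. There are absolute constants $\kappa,c_1>0$ such that, for small $\epsilon,\delta$ and $\kappa\sqrt\delta\le w\le\Lambda$,*

$$N(\epsilon,\delta)\ge\frac{c_1}{\epsilon w}\min\Big\{\frac{\sigma_c^2}{\delta^2},\ \Big(\frac{w^2}{\delta}\Big)^{2/3}\Big\}.$$

*Proof* Let $M=\lfloor c_2(w^2/\delta)^{2/3}\rfloor$ and $\alpha=15\delta/\sqrt M$. In (15) take

$$\phi(\xi)=\alpha\sum_{0\le i<M\lfloor\Lambda/w\rfloor}\chi_i\,S(M\xi/w-i),$$

with independent uniform signs $\chi_i$. The axis then contains $\lfloor\Lambda/w\rfloor$ blocks of length $w$, each made of $M$ cells with one sign per cell.

We have $|\phi''|=O(\delta M^{3/2}/w^2)$, which is at most $1/2$ for a small absolute $c_2$. Then $|\phi'|=O(\sqrt\alpha)\le1$ for small $\delta$. Choose $\kappa$ so that $M\ge200$. The oracle returns $g$ and $A$ exactly and adds a normal error of variance $\sigma_c^2$ to $c$. All these problems are admissible. Put

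$$\nu=\big\lfloor\min\{M/2,\ \sigma_c^2/(22500\,\delta^2)\}\big\rfloor.$$

Fix a block. Define the event $E$ and the stopped record as in Theorem 3, with the interior of the block in place of the shell and with the first proposal at or beyond its right end.

Compare the true oracle with a modified one that, inside the block, computes the value of $c$ with $\phi$ frozen at the left end. Under the modified oracle, the stopped record depends on the signs of the block only through the visited cells. Condition on the record and on all signs except those of the unvisited cells of the block. At least $M/2$ signs remain, and they are independent and uniform.

At the first proposal beyond the block, $|c|\le\delta$ confines the sum of these signs to at most $1+\delta/\alpha$ values. Each value has probability at most $\sqrt{2/M}$. So under the modified oracle, $E$ has probability at most $\sqrt{2/M}+\sqrt2/15\le1/5$.

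Let $Z$ be the largest deviation of $\phi$ in the block from its value at the left end. Doob's inequality gives $\mathbb EZ^2\le4\alpha^2M=900\delta^2$. If $\nu\geq1$, the divergence between the two joint laws of the signs and the stopped record is at most $\nu\,\mathbb EZ^2/(2\sigma_c^2)\le1/50$. If $\nu=0$, the laws coincide. So under the true oracle, $E$ has probability at most $3/10$.

A successful run passes every block. Hence, with probability at least $6/10$, the run is successful and makes at least $\nu+1$ calls in the given block. Summing over the blocks yields $N(\epsilon,\delta)\ge\frac6{10}(\nu+1)\lfloor\Lambda/w\rfloor$. □

The remaining terms come from two unconstrained lower bounds. Both concern randomized methods, small $\epsilon$, and functions $G$ of arbitrary dimension with $G(0)=0$ and $G\ge-1/2$. The goal is a point with $\|\nabla G\|\le\epsilon$, found with probability greater than $1/2$.

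- If the $p$th derivative of $G$ is $1$-Lipschitz and all derivatives are given exactly, the worst case requires $\Omega(\epsilon^{-(p+1)/p})$ calls [7, Theorem 2].
- If $\nabla G$ is $1$-Lipschitz, values are exact, and gradients are unbiased with variance at most $\sigma^2$, the worst case requires $\Omega(\sigma^2\epsilon^{-4})$ calls. This is [8, Theorem 3], in the constant probability form established in its proof.

**Lemma 7** *For small $\epsilon$ and $\delta\le1/2$, $N(\epsilon,\delta)=\Omega(\epsilon^{-(p+1)/p})$ for the exact oracle. For the class A1–A3 with $p=1$, $N(\epsilon,\delta)=\Omega(\epsilon^{-2}+(\sigma_g^2+\sigma_A^2)\epsilon^{-4})$.*

*Proof* Let $x=(y,\eta)$ with $\eta\in\mathbb R$. For $f=G(y)$ and $c=\eta$, (2) gives $|\lambda|\le2\epsilon$ and $\|\nabla G\|\le2\epsilon$. This yields the first claim and the terms $\epsilon^{-2}$ and $\sigma_g^2\epsilon^{-4}$.

The problem $f=\eta$, $c=\eta-G(y)$ also satisfies A1 and A2, and a noisy gradient of $G$ is a noisy Jacobian of $c$. Now (2) gives $|1+\lambda|\le\epsilon(1+|\lambda|)$, so $|\lambda|\ge1/3$ and $\|\nabla G\|\le\epsilon(1+1/|\lambda|)\le4\epsilon$. This yields the term $\sigma_A^2\epsilon^{-4}$. □

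The upper and lower bounds can now be put together.

**Theorem 4**

*(i) For each $p\ge1$, the problems satisfying A1 and A2 with the exact oracle obey (3) for all sufficiently small $\epsilon$ and $\delta$. The threshold and the constants depend only on $p$, and a deterministic method attains the bound.*

*(ii) There are absolute constants $\epsilon_0,C>0$ such that, for the class A1–A3 with $p=1$, all $\epsilon,\delta\in(0,\epsilon_0]$ and all $\sigma_g,\sigma_c,\sigma_A\ge0$,*

$$C^{-1}\Phi\le N(\epsilon,\delta)\le C\,\Phi\log\frac1{\epsilon\delta}.$$

*Proof* The upper bounds are Theorem 2 with $\delta_k=\delta$ and Theorem 1 with $\beta=1/10$. For the lower bound in (i), combine Lemma 7 with Theorem 3, applied to (15) with $\phi=0$ and $w=\kappa_p\delta^{1/(p+1)}$.

For (ii), apply Theorem 3 to the same problem with $s_c=\sigma_c$ and $s_A=\sigma_A/\sqrt2$, so that A3 holds. Combine the result with Lemma 6 and the inequality

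$$\min\{1+X,Y+Z\}\le1+\min\{X,Y\}+\min\{X,Z\}\qquad(X,Y,Z\ge0).$$

This gives

$$N(\epsilon,\delta)=\Omega\Big(\frac{\min\{T,D(w)\}}{\epsilon w}\Big)\qquad\text{for }\max\{\kappa_1,\kappa\}\sqrt\delta\le w\le\frac1{32\epsilon}.$$

The interval is nonempty for small $\epsilon_0$. Every $w\in[\sqrt\delta,1/\epsilon]$ is within a bounded factor of one of its points, and such a change alters $\min\{T,D(w)\}/w$ by a bounded factor. Hence $N(\epsilon,\delta)=\Omega(\Pi/\epsilon)$. Lemma 7 supplies the other terms of $\Phi$. □

*Remark 3* For small $\delta$, all problems used for these lower bounds, including the perturbed ones, have one constraint with $\|\nabla c\|\ge1/2$ everywhere. A rank assumption like that of [5] therefore does not reduce the complexity. Under such an assumption, Newton's method takes a nearly feasible point to violation $\delta$ in $O(\log\log(1/\delta))$ exact evaluations. The power of $\delta$ in (3) thus comes from keeping the violation small throughout the run.

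## 5 Further results

In [2–5] the bound on the violation tends to zero. We can say exactly how fast a bound prescribed in advance may shrink.

**Corollary 1** *Let $\delta_k\in(0,1/2]$ with $\delta_{k+1}\ge\delta_k/2$, and use the exact oracle of order $p$. The following are equivalent.*

*(a) For every $\epsilon>0$ there is a deterministic method that, on every problem satisfying A1 and A2, returns an $\epsilon$-critical point and has $\|c(x_k)\|\le\delta_k$ at its $k$th proposal after $x_0$.*

*(b) $\sum_k\delta_k^{1/(p+1)}=\infty$.*

*Proof* If (b) holds, then $\sum r_k=\infty$, and Theorem 2 gives (a).

Conversely, run a method from (a) on (15) with $\phi=0$. Let $w_k=\kappa'\delta_k^{1/(p+1)}$, where $\kappa'$ is large and depends only on $p$. Suppose that $x_k$ is farther than $w_k$ from $x_0,\dots,x_{k-1}$. Adding $3\delta_kS(2-2\|x-x_k\|/w_k)$ to $c$ preserves A1, A2 and all earlier answers, but makes $|c(x_k)|\ge2\delta_k$. This contradicts (a).

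Hence $\|x_k\|\le w_1+\dots+w_k$ for all $k$. Since the method reaches $\xi>\Lambda$, we have $\sum w_k\ge1/(8\epsilon)$ for every small $\epsilon$. □

Byrd–Omojokun steps satisfy $\|c+As\|\le\|c\|$. For such steps the cost $\epsilon^{-1}\delta^{-1/2}$ arises for every $p$, even if only accepted iterates are controlled, as in [5]. For $p\ge2$ and small $\delta$ it exceeds (3).

**Proposition 1** *Let $\epsilon$ be small and $\delta\le1/2$. There is a problem satisfying A1 and A2 on which every sequence $x_{k+1}=x_k+s_k$ with*

$$\|c(x_k)\|\le\delta,\qquad\|c(x_k)+A(x_k)s_k\|\le\|c(x_k)\|$$

*needs $\Omega(\epsilon^{-1}\delta^{-1/2})$ steps to reach an $\epsilon$-critical point.*

*Proof* Take $x=(\xi,\eta)\in\mathbb R\times\mathbb C$, the objective in (15), and $c=\eta-\frac12(e^{i\xi}-1)$. As before, $\epsilon$-critical points have $\xi>\Lambda$. If $u$ is the $\xi$-component of a step, the hypotheses give $|e^{iu}-1-iu|\le4\delta$. The imaginary part forces $|u|\le\pi$, and the real part then gives $2u^2/\pi^2\le4\delta$. So at least $\Lambda/(\pi\sqrt{2\delta})$ steps are needed. □

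Finally, for inequality constraints, exact feasibility of all evaluation points is compatible with the unconstrained order $\epsilon^{-4}$, up to a logarithm. This case is simpler, since damped Topkis–Veinott steps [22] and Lemma 4 suffice.

**Proposition 2** *Consider minimizing $f$ subject to $c(x)\le0$. Let A1 with $p=1$ and A3 hold, let $c(x_0)\le0$, and let $f\ge f(x_0)-1$ on the feasible set. Put $\sigma^2=\sigma_g^2+\sigma_c^2+\sigma_A^2$, and let $\epsilon,\beta\in(0,1/2]$. There is a method that, with probability at least $1-\beta$, makes $O((\epsilon^{-2}+\sigma^2\epsilon^{-4})\log(1/(\epsilon\beta)))$ calls, all at feasible points, and returns a feasible $x$ and weights $(\mu_0,\mu)\ge0$ of sum one with*

$$\|\mu_0g(x)+A(x)^T\mu\|+\sum_i\mu_i|c_i(x)|\le2\epsilon.$$

*Proof* At the current point, compute estimates $\hat J$ of $J$ and $z$ of $c$ with errors at most $\epsilon/8$. By Lemma 4, this succeeds at all of the first $3/\epsilon^2+1$ iterates, with the stated probability and total cost.

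Write $\hat g$ and $\hat A$ for the blocks of $\hat J$, and look for $d$ with

$$\|d\|\le1,\qquad\hat g^Td\le-\epsilon,\qquad(z+\hat Ad)_i\le-\epsilon\ \text{ for all }i.$$

If there is one, move to $x+\epsilon d$. Then

$$c_i(x+\epsilon d)\le(1-\epsilon)c_i(x)+\epsilon\big(-\epsilon+\tfrac\epsilon4+\tfrac\epsilon2\big)<0,\qquad f(x+\epsilon d)\le f(x)-\tfrac38\epsilon^2.$$

So there are at most $3/\epsilon^2$ moves.

If there is no such $d$, the minimax theorem gives weights with $\mu^Tz-\|\mu_0\hat g+\hat A^T\mu\|>-\epsilon$. Replacing the estimates by the true values changes the left side by at most $\epsilon/4$. □

Suppose also that the gradients are bounded and that the Mangasarian–Fromovitz condition holds uniformly for the nearly active constraints, as in [14]. Then $\mu_0$ is bounded away from zero for small $\epsilon$, and $x$ is an $O(\epsilon)$-KT point. The exponents 7 and 6 of [14, 15] are thus lowered to 4, which is optimal under A3 by [8].
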